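# On the Step Size in Thompson Sampling with Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling can be run at constant cost per round by keeping one stochastic gradient Langevin chain per arm and advancing it a fixed number of steps with a fixed batch size. We determine how the regret of this scheme depends on its step size. For strongly log-concave likelihoods and step size $cn^{-\beta}$ after $n$ observations, the regret is logarithmic only when $\beta=2$. At $\beta=1$, the tuning of Mazumdar et al. (2020), it is linear on every instance, contrary to their guarantee. For $\beta>2$ it is $T^{1-o(1)}$. For $1<\beta\le2$ it is asymptotic to an explicit constant times $(\log T)^{1/(\beta-1)}$, where an integral determined by the gradient noise takes the place of the Kullback–Leibler divergence. In particular, one single-observation gradient per arm and round comes within any factor $1+\varepsilon$ of the Lai–Robbins bound, with no scaling of the posterior.

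## 1 Introduction

Thompson sampling (Thompson, 1933) explores by acting on a random draw from the posterior. With exact draws it attains the lower bound of Lai and Robbins (1985) in one-parameter exponential families (Kaufmann et al., 2012; Korda et al., 2013). Precise pull counts are also known for variants that perturb empirical means with fresh noise (Han, 2026). With approximate draws its regret can be linear (Phan et al., 2019).

Mazumdar et al. (2020) proposed an implementation whose cost per round does not grow with time. Each arm runs stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) from its previous sample. The number of steps and the batch size are constant, and the step size is of order $1/n$ after $n$ observations. They state a logarithmic regret bound, and Karbasi et al. (2023) and Zheng et al. (2024) build on their approach. Wang et al. (2025) obtain logarithmic regret at constant cost by another route, adding noise of inflated variance to a stochastic approximation estimate. None of these works identifies the leading term of the regret.

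The sampling literature gives reason for caution. On a fixed data set, SGLD with step size of order $1/n$ is dominated by minibatch noise, and steps of order $1/n^2$ are needed to control it (Vollmer et al., 2016; Nagapetyan et al., 2017; Brosse et al., 2018). With such small steps the chain takes about $n$ iterations to relax, and it is given only a constant number per round. Variance reduction restores accuracy at a polylogarithmic cost per round (Lee et al., 2019). We instead keep the plain algorithm and ask: *what is its regret, exactly, as a function of the step size?*

**Contributions.** With batch size $k$, $N$ steps per round and step size $h_n\sim cn^{-\beta}$, the following holds on every instance.

| Exponent | Regret $R(T)$ |
|---|---|
| $\beta=1$ | $\Theta(T)$ |
| $1<\beta<2$ | $\sim\sum_{a>1}\Delta_a(\log T/V_a)^{1/(\beta-1)}$ |
| $\beta=2$ | $\sim\sum_{a>1}\Delta_a\log T/V_a$ |
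| $\beta>2$ | $T^{1-o(1)}$ |

In Section 2 we show that the assumptions under which Mazumdar et al. analyze SGLD force each arm's parameter to be one-dimensional. Our scalar analysis therefore covers their SGLD model class. In Section 3 we prove the first and last rows and locate the error in the earlier guarantee.

In Section 4 we prove the middle rows. The constant $V_a$ is explicit, does not depend on $N$, and depends on $c$ and $k$ only through $c/k$. For unit-variance Gaussian arms and $\beta=2$, the regret is asymptotically $1+c/(2k)$ times the Lai–Robbins bound.

The constant $V_a$ is a quasi-potential in the sense of Freidlin and Wentzell (2012). Azizian et al. (2024) use such objects to describe stochastic gradient descent on a fixed objective. Two difficulties are new here. First, the chain itself decides when its data and step size change. Second, the expected regret is sensitive to rare data sets on which the best arm looks very poor.

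## 2 Preliminaries

There are $K\ge2$ independent arms. Arm $a$ produces i.i.d. rewards $X_{a,1},X_{a,2},\dots$ with density $p_a(x|\theta_a^*)$, where $\theta_a^*\in\mathbb R$. The mean reward under parameter $\theta$ is $\alpha_a\theta$, for a known $\alpha_a>0$. Write $\mu_a=\alpha_a\theta_a^*$. Arm 1 is the unique best arm, $\Delta_a=\mu_1-\mu_a$, and $\theta_a^\dagger=\mu_1/\alpha_a$ is the parameter at which arm $a$ would tie with it.

**Assumption 1 (likelihood).** The densities are positive. For every $x$, the function $g_a(\theta,x)=-\partial_\theta\log p_a(x|\theta)$ has all its difference quotients in $\theta$ in $[m,L]$, where $m>0$.

**Assumption 2 (prior).** The prior density $\pi_a$ is positive and bounded, and $g_{a,0}=-(\log\pi_a)'$ has all its difference quotients in $[0,L]$. A flat prior is allowed.

Mazumdar et al. allow $\theta\in\mathbb R^d$. Their Assumptions 1-Uniform, 2 and 4 imply the hypotheses of the next proposition, as do the assumptions of Wang et al. (2025).

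**Proposition 1.** *Let $p(x|\theta)$, $\theta\in\mathbb R^d$, be densities on $\mathbb R$. Suppose that $-\log p(x|\theta)$ is $m$-strongly convex and $L$-smooth in $\theta$, and that $\nabla_\theta\log p(x|\theta)$ is $L$-Lipschitz in $x$ for every $\theta$. If $p(\cdot|\theta^*)$ is strongly log-concave for some $\theta^*$, then $d=1$.*

Let $T_a(t)$, the *count* of arm $a$, be the number of its rewards seen by the end of round $t$. The regret is $R(T)=\sum_a\Delta_a\mathbb E[T_a(T)]$.

> **Algorithm 1 (Thompson sampling with SGLD).** Observe each arm once and fix starting points $\theta_{a,0}$. In round $t=1,2,\dots$:
>
> 1. For each arm $a$, put $n=T_a(t-1)$. Obtain $\theta_{a,t}$ from $\theta_{a,t-1}$ by $N$ steps of
> $$\theta'=\theta-h_n\Big(\frac nk\sum_{l=1}^kg_a(\theta,X_{a,i_l})+g_{a,0}(\theta)\Big)+\sqrt{2h_n}\,\xi .$$
> At each step, $i_1,\dots,i_k$ are independent and uniform on $\{1,\dots,n\}$, and $\xi\sim\mathcal N(0,1)$.
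> 2. Pull the arm $A_t$ with the largest *index* $\alpha_a\theta_{a,t}$.

Assumptions 1 and 2 are in force throughout. The step sizes satisfy
$$h_n\sim cn^{-\beta},\qquad 0<(n+1)Lh_n\le\tfrac12,$$
where $c>0$. The second condition is the usual stability requirement, and it forces $\beta\ge1$.

We write $\eta_n=nh_n$ and $\rho=c/k$. The positive constants $C$ and $c_0$ may change from line to line. They may depend on the instance, the hyperparameters and any fixed levels or tolerances, but not on $n$, $t$ or $T$.

## 3 Step Sizes That Fail

### 3.1 Large Steps

The following standard calculation shows the scale of the minibatch noise.

**Example 1.** Take rewards $\mathcal N(\theta,1)$, a flat prior, and $n$ fixed observations with empirical variance $\hat\sigma^2$. The chain is an autoregression with stationary variance
$$\frac{2/n+\eta_n\hat\sigma^2/k}{2-\eta_n}.$$
The posterior variance is $1/n$. When $\beta=1$, the variance of the chain does not tend to zero.

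**Theorem 1.** *If $\beta=1$, then $\mathbb P(A_t\ne1)\ge c_0$ for all $t$, so the regret is linear. This remains true under any of the following changes:*

- *the hyperparameters depend on the arm, and $N$ is a bounded function of $n$;*
- *batches of size $\min(k,n)$ are drawn without replacement;*
- *centered Gaussian noise of bounded variance is added to each output, whether or not the next round starts from the perturbed value.*

These variants include the SGLD algorithm of Mazumdar et al., so the SGLD case of their Theorem 4 is false. The cause is their Lemma 5, which bounds the gradient error by a multiple of $\sqrt{n/k}$. In Example 1 that error has order $n/\sqrt k$. Their proof treats the terms $\nabla\log p(x_j|\theta)-\nabla\log p(x_i|\theta)$, $i\ne j$, as martingale differences, although all of them contain $x_j$.

Their full-gradient results do not use this lemma. Their experiments would not reveal the problem either: the residual standard deviation there is about $0.02$, and the gaps are at least $1$.

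### 3.2 Small Steps

When $\beta>2$, an arm that is pulled in every round moves only a finite total distance. An early overestimate can then keep the arm in the lead without being corrected.

**Theorem 2.** *If $\beta>2$, then $R(T)\ge Te^{-C\sqrt{\log T}}$ for all large $T$.*

Proposition 1 and Theorems 1 and 2 are proved in Appendix B.

## 4 Exact Regret for Intermediate Step Sizes

In this section $1<\beta\le2$.

### 4.1 Concentration and Optimism of the Chains

Let $\mathcal X$ be the collection of all rewards, observed or not. Define the scores $s_{a,i}=-g_a(\theta_a^*,X_{a,i})$, their running mean $\bar s_{a,n}$, and
$$M_{a,n}=\max_{i\le n}|s_{a,i}|,\qquad S_{a,n}=1+n+M_{a,n},$$
$$\Gamma=2+\max_a\sup_n\Big(\frac{M_{a,n}}{\sqrt{\log(n+2)}}+n^{1/4}|\bar s_{a,n}|\Big).$$
The variable $\Gamma$ has moments of all orders (Appendix A).

Call a nonnegative random variable $\Xi$ *tame* if for every $\ell$ there is a $C$ with $\mathbb E[\Xi^\ell\mid\mathcal X]\le C\Gamma^C$. Sums, products and powers of tame variables are tame. Below, $\Xi\ge2$ denotes a tame variable that may change from line to line.

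The chains need not keep up with the posterior, but they do concentrate at a polynomial rate.

**Lemma 1 (concentration).** *There is $\delta\in(0,(\beta-1)/2)$ such that, for all $a$ and $t$,*
$$|\theta_{a,t}-\theta_a^*|\le\Xi\,T_a(t)^{-\delta}\log(t+2).$$

The *frozen chain* at count $n$ is an arm's chain run on its first $n$ rewards with no further pulls. We call positive $\mathcal X$-measurable variables $(q_n)$ *hitting bounds for level $b$* if the following holds for some $C$. From every starting point $x$, with conditional probability at least $q_n$ given $\mathcal X$, the frozen chain is at or above $b$ at the end of one of its first $(S_{a,n}+|x-\theta_a^*|)^C$ rounds.

**Lemma 2 (optimism).** *Every level $b<\theta_a^*$ has hitting bounds with $1/q_n\le Cn^CY$. Here $Y\ge1$ is $\mathcal X$-measurable, and $\mathbb E[\Gamma^\ell\,Y\log^\ell(eY)]<\infty$ for every $\ell$.*

Lemma 2 is the reason that no posterior scaling is needed. The time to recover from misleading data is roughly the reciprocal of the probability of those data, so the proof cannot afford to lose a constant factor in the exponent. Convexity shows that neither discretization nor subsampling causes such a loss.

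The next lemma turns hitting bounds into pulls. It adapts the idea of Kaufmann et al. (2012) of examining long stretches in which an arm is not played.

**Lemma 3.** *Suppose that $\alpha_ab>\mu_{a'}$ for all $a'\neq a$, and that $(q_n)$ are hitting bounds of arm $a$ for level $b$. Then for all $t$, with $n=T_a(t)$,*
$$t\le\big(\Xi\,n\log(t+2)\big)^C\max_{n'\le n}\frac1{q_{n'}}.$$

Together these lemmas control the best arm and limit the excursions of the other arms.

**Lemma 4.** *For every $\epsilon>0$, the last round $\tau$ with $|\theta_{1,\tau}-\theta_1^*|>\epsilon$ (zero if there is none) has finite expectation.*

**Lemma 5.** *Let $a>1$ and $b>\theta_a^\dagger$. Every state from which arm $a$ takes a step at count $n$ is at most $b+\Xi\,n^{-\delta}\log(n+2)$.*

The five lemmas are proved in Appendix C.

### 4.2 Regret of Thompson Sampling with SGLD

Let $\iota=1$ if $\beta=2$ and $\iota=0$ otherwise. Define
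$$H_a(\theta,u)=\log\mathbb E\big[e^{-\rho u\,g_a(\theta,X_{a,1})}\big]+\iota\rho u^2 .$$
The first term comes from the minibatch and the second from the injected noise. For $\theta>\theta_a^*$, the equation $H_a(\theta,u)=0$ has a unique positive root $u_a(\theta)$. Set
$$V_a=\int_{\theta_a^*}^{\theta_a^\dagger}u_a(\theta)\,d\theta .$$
At count $n$, the chain takes about $\exp(n^{\beta-1}V_a)$ rounds to climb from $\theta_a^*$ to $\theta_a^\dagger$. The following theorem, proved in Appendix D, shows that this time determines the regret.

**Theorem 3 (exact regret).** *Let $1<\beta\le2$. For every $c>0$, all $k,N\ge1$ and every $a>1$,*
$$\frac{T_a(T)}{(\log T)^{1/(\beta-1)}}\longrightarrow V_a^{-1/(\beta-1)}\quad\text{in }L^1 .$$
*Consequently $R(T)\sim\sum_{a>1}\Delta_a(\log T/V_a)^{1/(\beta-1)}$.*

*For $\beta=2$, let $\mathcal K_a=\mathrm{KL}\big(p_a(\cdot|\theta_a^*)\,\|\,p_a(\cdot|\theta_a^\dagger)\big)$ and $\sigma_a=\sqrt L+(L-m)\Delta_a/(2\alpha_a)$. Then*
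$$\frac{\mathcal K_a}{1+\rho\sigma_a^2/2}\le V_a<\mathcal K_a.\tag{1}$$

For unit-variance Gaussian arms, $V_a=\Delta_a^2/(2\iota+\rho)$. Thus at $\beta=2$,
$$R(T)\sim\Big(1+\frac c{2k}\Big)\sum_{a>1}\frac{2\log T}{\Delta_a}.$$

The Lai–Robbins bound is $\sum_{a>1}\Delta_a\log T/\mathcal K_a$. By (1), no fixed $c$ attains it, but $k=N=1$ with a small $c$ comes within any prescribed factor greater than one. Extra steps per round leave the leading term unchanged, and doubling the batch has the same effect on it as halving $c$.

## 5 Conclusions

For Thompson sampling with constant-cost SGLD, $n^{-2}$ is the only power-law step size that gives logarithmic regret. At that step size, the price of subsampling is the replacement of $\mathcal K_a$ by $V_a$.

Theorem 3 is asymptotic, and our control of the lower-order terms worsens as $c$ decreases. It therefore does not identify the best $c$ for a given horizon. With vector-valued observations, Proposition 1 no longer applies, and the multi-parameter constant remains to be determined.

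## Appendix A. Notation and Basic Facts

We translate each parameter so that $\theta_a^*=0$, and drop the subscript $a$ when the arm is fixed. The index is then $\mu_a+\alpha_a\theta$. For a suboptimal arm, the level at which it ties is $z=\Delta_a/\alpha_a$.

The state after $j$ steps is $\vartheta_j$, so $\theta_t=\vartheta_{Nt}$. The next step uses the count $n_j=T_a(\lfloor j/N\rfloor)$. The $\sigma$-field $\mathcal G_j$ is generated by $\mathcal X$ and the first $j$ steps of all arms. We write $\mathsf E$ for expectation over the batch and noise of one step, and abbreviate $h=h_n$ and $\eta=\eta_n$.

**Scores.** Assumption 1 gives
$$\lambda s_1-\tfrac L2\lambda^2\le\log\frac{p(X_1|\lambda)}{p(X_1|0)}\le\lambda s_1-\tfrac m2\lambda^2 .$$
The likelihood ratio has mean one, so
$$e^{m\lambda^2/2}\le\mathbb Ee^{\lambda s_1}\le e^{L\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{2}$$
The scores are therefore centered, sub-Gaussian, and unbounded in both directions. Union bounds show that $\Gamma$ has all moments.

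Replacing $s_1,\dots,s_n$ by zero changes $\Gamma$ by at most $CS_n^2$. The resulting variable is independent of $X_1,\dots,X_n$, and its moments are bounded uniformly in $n$. Hence
$$\mathbb E[\Gamma^\ell\mid X_1,\dots,X_n]\le CS_n^{2\ell}.\tag{3}$$

**One step.** Let $G(\theta)=k^{-1}\sum_lg(\theta,X_{i_l})+g_0(\theta)/n$ and $Z=-G(0)$. Then
$$\theta'=\theta-\eta G(\theta)+\sqrt{2h}\,\xi=(1-\eta\Lambda)\theta+\eta Z+\sqrt{2h}\,\xi,\tag{4}$$
where $\Lambda\in[m,(n+1)L/n]$ depends on $\theta$ and the batch. We have $|Z|\le M_n+C$ and $|\mathsf EZ-\bar s_n|\le C/n$.

For a fixed batch and noise, the map $\theta\mapsto\theta'$ is increasing and $(1-\eta m)$-Lipschitz. For every $b\ge0$,
$$\theta'-b\le(1-\eta m)(\theta-b)_++\eta Z+\sqrt{2h}\,\xi.\tag{5}$$

Let $U$ be the negative log posterior at count $n$, and let $\hat\theta$ be its minimizer. Then $\mathsf EG=U'/n$ and $|\hat\theta|\le|\mathsf EZ|/m$.

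**The root $u$.** The function $H$ is continuous and strictly convex in $u$. It satisfies $H(\theta,0)=0$ and $\partial_uH(\theta,0)=-\rho\,\mathbb Eg(\theta,X_1)$, and $\mathbb Eg(\theta,X_1)$ has the sign of $\theta$. Since $g(\theta,X_1)$ is negative with positive probability, $H(\theta,u)\to\infty$ as $u\to\infty$.

So the positive root exists and is unique for $\theta>0$. Put $u(\theta)=0$ for $\theta\le0$. Then
$$H(\theta,v)<0\ \text{ for }0<v<u(\theta),\qquad H(\theta,v)>0\ \text{ for }v>u(\theta).\tag{6}$$
This sign pattern also shows that $u$ is continuous.

## Appendix B. Proofs for Sections 2 and 3

**Proof of Proposition 1.** Let $\psi(x)$ maximize $\theta\mapsto p(x|\theta)$. Strong convexity and the Lipschitz condition make $\psi$ an $(L/m)$-Lipschitz curve in $\mathbb R^d$.

As in (2), under any $\theta$ the score at $\theta$ is centered and has second moment at most $Ld$. It follows that
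$$\mathbb E_\theta\|\psi(X)-\theta\|^2\le Ld/m^2,\qquad\mathrm{KL}(P_\theta\|P_{\theta^*})\le\tfrac L2\|\theta-\theta^*\|^2 .$$
Strong log-concavity gives $\mathbb E_{\theta^*}e^{c_0X^2}<\infty$. By the Donsker–Varadhan inequality, $\mathbb E_\theta X^2\le C(1+\|\theta\|^2)$.

Let $r\ge1$ and $\|\theta\|\le r$. By Markov's inequality, the events $|X|\le Cr$ and $\|\psi(X)-\theta\|\le C$ each have $P_\theta$-probability at least $3/4$, so they intersect. The ball of radius $r$ thus lies within distance $C$ of a curve of length $O(r)$. Comparing volumes gives $r^d=O(r)$. ∎

**Proof of Theorem 1.** Condition on $\mathcal X$. Here $\eta_n$ is bounded above and away from zero, and $\sup_nn^{-1}\sum_{i\le n}|s_i|<\infty$ almost surely. By (4),
$$\mathsf E|\theta'|\le(1-c_0)|\theta|+C(\mathcal X),$$
uniformly in the count. Output noise only changes $C(\mathcal X)$. So there is $B=B(\mathcal X)$ such that, for every $t$, the event
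$$E_t=\{|\theta_{1,t-1}|\le B,\ |\theta_{2,t}|\le B\}$$
has probability at least $1/2$. In the variants, $\theta_{1,t-1}$ denotes the starting state and $\theta_{2,t}$ the output.

Choose $B'>0$ so that $\theta_{1,t}\le-B'$ and $E_t$ together imply $A_t\ne1$. Suppose that in round $t$ all Gaussian variables of arm 1 are nonpositive and all its sampled scores are at most $-B''$. By (5), each step then satisfies $\theta'\le\theta_+-\eta(B''-C)$. For a large integer $B''$, this gives $\theta_{1,t}\le-B'$ on $E_t$.

The fraction of scores at most $-B''$ converges to a positive limit. The event just described therefore has probability bounded below at all large counts, with or without replacement. At each of the finitely many other counts, sufficiently negative Gaussian variables give $\theta_{1,t}\le-B'$ with positive probability.

Given the past, arm 1's draws in round $t$ are independent of arm 2's. Hence $\inf_t\mathbb P(A_t\neq1\mid\mathcal X)>0$ almost surely. Taking expectations finishes the proof. ∎

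**Proof of Theorem 2.** Condition on rewards with $\Gamma\le C$, an event of probability at least $1/2$. Since $\beta>2$, every arm satisfies
$$\sum_{n'}\Big(\eta_{n'}(1+M_{n'})+\sqrt{h_{n'}}\Big)\le C.\tag{7}$$
Let $n=\lceil\sqrt{\log T}\rceil$.

*Arm 1 leads at first.* As long as arm 1 is pulled in every round and its Gaussian variables lie in $[-1,1]$, (4) and (7) keep its index in a fixed interval $[-B,B]$. Every other arm then has count one. It ends each round with index in $[-B-2,-B-1]$ with probability at least $c_0$, given that it has done so in all earlier rounds. So with probability at least $e^{-Cn}$, arm 1 is pulled in rounds $1,\dots,n-1$ and all states stay bounded. Condition on this event.

*Arm 1 cannot rise far.* For its frozen chain at count $n$, take $\lambda=n^{3/2}$. Since $|Z|\le C\sqrt n$ and $\lambda h=\eta\sqrt n$, (5) gives
$$\mathsf Ee^{\lambda\theta'_+}\le1+e^{\lambda[(1-\eta m)\theta_++C\eta\sqrt n]}\le1+e^{\lambda\theta_+}+e^{Cn^2}.$$
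We have $T\le e^{n^2}$. By optional stopping there is a constant $B'$ such that, with probability at least $3/4$, the index of this chain stays below $B'\sqrt n$ for $T$ rounds.

*The largest index cannot fall far.* In the round after an arm is pulled, it has a new count $n'$. By (4), its index $r$ becomes $\kappa r+e$, where
$$\big(1-(n'+1)Lh_{n'}\big)^N\le\kappa\le1,$$
and the conditional mean of $|e|$ is at most $C$ times the $n'$-th term of (7). Each pair of an arm and a new count occurs at most once. The product of all these factors $\kappa$ is therefore at least $c_0$, and with probability at least $3/4$ the sum of all the $|e|$ is at most $C$. On that event, a large maximal index $r$ in round $n$ is followed by maximal indices of at least $c_0r-C$ forever.

*Conclusion.* In round $n$, independently of arm 1, arm 2 jumps to an index above $2B'\sqrt n/c_0$ with probability at least $e^{-Cn}$. Given this jump, the last two events both hold with probability at least $1/2$. Arm 1 is then not pulled in rounds $n,\dots,T$. ∎

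## Appendix C. Proofs of Concentration and Optimism

From now on $1<\beta\le2$. In particular $\eta_n\to0$, $\inf_nn\eta_n>0$ and $h_n\le C\eta_n^2$.

### C.1 Proof of Lemma 1

Choose $0<\delta\le1/4$ with $2\delta<\beta-1$ and $\delta\le\frac m2\inf_nn\eta_n$. Fix $b\ge0$ and put $y_j=n_j^\delta(\vartheta_j-b)_+/\Gamma$.

Let $n=n_j$ and $\lambda=(n+1)^\delta/\Gamma$. Whether or not the count increases, $e^{y_{j+1}}\le1+e^{\lambda(\vartheta_{j+1}-b)}$. By (5), Hoeffding's lemma and the definition of $\Gamma$,
$$\begin{aligned}\log\mathsf Ee^{\lambda(\vartheta_{j+1}-b)}&\le(1+\delta/n)(1-\eta m)y_j+\lambda\eta|\mathsf EZ|+\lambda^2\big(\eta^2M_n^2/2+h\big)\\&\le(1-\eta m/2)y_j+C\eta\\&\le\max(y_j,2C/m).\end{aligned}$$
Thus $\mathbb E[e^{y_{j+1}}\mid\mathcal G_j]\le e^{y_j}+C$.

For a stopping time $\sigma$, put $\Sigma_\sigma=\sum_{j\ge0}(j+1)^{-3}e^{y_{\sigma+j}-y_\sigma}$, with $\Sigma_\sigma=1$ if $\sigma=\infty$. Then $\mathbb E[\Sigma_\sigma\mid\mathcal X]\le C$. For all $j\ge0$,
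$$n_{\sigma+j}^\delta(\vartheta_{\sigma+j}-b)_+\le n_\sigma^\delta(\vartheta_\sigma-b)_++\Gamma\big(3\log(j+1)+\log\Sigma_\sigma\big).\tag{8}$$
Take $b=\sigma=0$, and apply the same argument to $-\vartheta_j$. ∎

For a fixed $\epsilon>0$, call a round an *overestimate* if the pulled arm has state at least $\epsilon$. Lemma 1 bounds the count of that arm, and every pull produces a new count. Hence
$$\#\{\text{overestimates in rounds }1,\dots,t\}\le(\Xi\log(t+2))^C.\tag{9}$$

### C.2 Three Estimates for the Frozen Chain

**Lemma 6 (return).** *Start the frozen chain at $x$ and run it for any fixed number $J\ge C\eta^{-1}\log(S_n+|x|)$ of steps. With probability at least $1/2$, it ends within $C\sqrt\eta\,(1+M_n)$ of $\hat\theta$.*

*Proof.* Let $y=\theta-\hat\theta$. Then $y'=(1-\eta\Lambda')y-\eta G(\hat\theta)+\sqrt{2h}\,\xi$, with $\Lambda'$ in the same range as $\Lambda$. We have $\mathsf EG(\hat\theta)=0$ and $|G(\hat\theta)|\le C(1+M_n)$. Therefore
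$$\begin{aligned}\mathsf Ey'^2&\le(1-\eta m)y^2+C\eta^2(1+M_n)|y|+C\eta^2(1+M_n)^2\\&\le(1-\eta m/2)y^2+C\eta^2(1+M_n)^2.\end{aligned}$$
Iterate and apply Markov's inequality. ∎

**Lemma 7 (climbing).** *Let $F$ be nondecreasing with finite supremum $F^*$. Let $\gamma>0$ and $-\infty\le b_0<b$. Suppose that $\mathsf Ee^{F(\theta')}\ge e^{\gamma+F(\theta)}$ for $\theta\in(b_0,b)$. Then the frozen chain started at $x$ reaches $[b,\infty)$ within $J$ steps with probability at least*
$$e^{F(x)-F^*}-e^{F(b_0)-F^*}-e^{-\gamma J}.$$

*Proof.* Stop the submartingale $e^{F(\vartheta_j)-\gamma j}$ when the chain leaves $(b_0,b)$, or at step $J$. Its final value is at most $e^{F^*}$ after an upper exit, $e^{F(b_0)}$ after a lower exit, and $e^{F^*-\gamma J}$ otherwise. ∎

Define
$$D_i(y)=\sup_{\theta\le y}\log\frac{p(X_i|\theta)}{p(X_i|y)}.$$
For fixed $y$ and $i\le n$, this is at most $C(1+M_n)^2$. It vanishes when $g(y,X_i)\le0$.

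**Lemma 8 (repeating one observation).** *For any $b<y$, level $b$ has hitting bounds with*
$$\log(1/q_n)\le n\min_{i\le n}D_i(y)+Cn^{\beta-1}\log^2S_n .$$

*Proof.* By Lemma 6 we may start at the end of a round with $|x|\le CS_n$, at the cost of a factor $1/2$.

Fix the minimizing $i$, and require every batch to be $(i,\dots,i)$. This has probability $n^{-k}$ per step. The update becomes $\theta'=\theta-hU_i'(\theta)+\sqrt{2h}\,\xi$, where $U_i=-n\log p(X_i|\cdot)-\log\pi$.

Define $y_0=y$ and $y_{j+1}+hU_i'(y_{j+1})=y_j$. These points lie between $y$ and the minimizer of $U_i$, so $|y_j|\le CS_n$. Put $a_j=\sqrt{2h}\,U_i'(y_{j+1})$, so that $|a_j|\le CS_n^2$.

For $e\ge0$, monotonicity and contraction of the update give
$$\theta\ge y_{j+1}-e\ \text{ and }\ \xi\ge a_j\quad\Longrightarrow\quad\theta'\ge y_j-(1-\eta m)e .$$
Apply this for $j=J-1,\dots,0$. For a suitable multiple $J\le C\eta^{-1}\log S_n$ of $N$, the final error is at most $y-b$.

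Each Gaussian requirement has probability at least $c_0S_n^{-2}e^{-(a_j)_+^2/2}$. If $U_i'(y)\le0$, all the $a_j$ are nonpositive. Otherwise all $y_j\le y$, and convexity gives
$$\sum_j\frac{a_j^2}2=\sum_jU_i'(y_{j+1})(y_j-y_{j+1})\le U_i(y)-U_i(y_J)\le nD_i(y)+C.$$
The last inequality uses that $\pi$ is bounded. Multiplying the probabilities proves the lemma. ∎

### C.3 Proof of Lemma 2

Write $b=-3\epsilon$ and $W(\theta)=U(\max(\theta,\hat\theta))-U(\hat\theta)$. The function $W$ is convex, and $W'=(U')_+$.

*Step 1: a likelihood-ratio bound.* Suppose that $\hat\theta<-\epsilon$. Strong convexity gives $U(0)-U(-\epsilon)\ge nm\epsilon|\hat\theta|/2$. On the interval $[\hat\theta,\hat\theta+\epsilon/(2\sqrt n)]$ we have $U\le U(\hat\theta)+C$. Hence
$$e^{W(-\epsilon)+nm\epsilon|\hat\theta|/4}\le C\sqrt n\int_{-\infty}^{-\epsilon/2}e^{U(0)-U(\theta)-nm\epsilon|\theta|/4}\,d\theta .$$
Since $\mathbb Ee^{U(0)-U(\theta)}=\pi(\theta)/\pi(0)\le C$,
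$$\mathbb E\big[e^{W(-\epsilon)+nm\epsilon|\hat\theta|/4};\ \hat\theta<-\epsilon\big]\le Ce^{-c_0n}.\tag{10}$$

Apply (10) with one observation and a flat prior. Then $W(-\epsilon)=D_1(-\epsilon)$ and $|s_1|\le L|\hat\theta|$. On the event $\hat\theta\ge-\epsilon$ we have $D_1(-\epsilon)=0$. With $c_1=m\epsilon/(4L)$, (2) and (10) therefore give
$$\mathbb Ee^{D_1(-\epsilon)+c_1|s_1|}<\infty.\tag{11}$$

*Step 2: moderate data.* Let $\omega=\frac34(\beta-1)$, so that $\eta n^\omega\to0$. For a large constant $n_1$, define
$$E_n=\Big\{n\ge n_1,\ \max_{i\le n}s_i\le n^\omega,\ \bar s_n\ge-n^\omega\Big\}.$$
On $E_n$ we have $S_n\le Cn^2$. Put $F_0(\theta)=W(\theta)+n^{-2}\theta$ and $F(\theta)=F_0(\min(\theta,-\epsilon))$.

Fix $\theta<-2\epsilon$ and let $v=F_0'(\theta)$. Then $n^{-2}\le v\le Cn^{1+\omega}$ and $v-U'(\theta)\ge n^{-2}$. By convexity,
$$e^{F(\theta')-F(\theta)}\ge e^{v(\theta'-\theta)}\mathbf 1\{\theta'\le-\epsilon\}.$$
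Given the batch, the right side has expectation
$$e^{-v\eta G(\theta)+hv^2}\;\mathbb P_\xi\big(\theta-\eta G(\theta)+2hv+\sqrt{2h}\,\xi\le-\epsilon\big).$$
By (4), $\theta-\eta G(\theta)+2hv\le-2\epsilon+C\eta n^\omega$. So this probability is at least $1-e^{-c_0/h}$. Jensen's inequality over the batch now gives
$$\mathsf Ee^{F(\theta')-F(\theta)}\ge e^{hv(v-U'(\theta))}\big(1-e^{-c_0/h}\big)\ge e^{hn^{-4}/2}.$$

Lemma 6 brings the chain to a point with $|x|\le Cn^2$, where $F(x)\ge-C$. Also $F^*\le W(-\epsilon)\le Cn^C$. By Lemma 7 with $b_0=-\infty$, the chain then reaches $-2\epsilon$ within $Cn^C$ steps with probability at least $c_0e^{-W(-\epsilon)}$.

For the rest of that round, require $\xi\ge0$ and require every sampled score to be the largest one. This has probability at least $(2n^k)^{-N}$. Each such step satisfies $\theta'\ge\min(\theta,0)-C\eta n^\omega$, so the round ends above $b$. On $E_n$ we may thus take $1/q_n\le Cn^Ce^{W(-\epsilon)}$.

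*Step 3: integrability.* Off $E_n$, use Lemma 8 with $y=-\epsilon$. In both cases $1/q_n\le Cn^C\max(1,Y_n)$, where
$$Y_n=\begin{cases}e^{W(-\epsilon)}\mathbf 1\{\hat\theta<-\epsilon\}&\text{on }E_n,\\ \exp\big(n\min_iD_i(-\epsilon)+Cn^{\beta-1}\log^2S_n\big)&\text{off }E_n.\end{cases}$$
We claim that $\sum_n\mathbb E[Y_nS_n^\ell]<\infty$ for every $\ell$. The contribution of $E_n$ is summable by (10). Two cases remain.

If $\max_is_i>n^\omega$, then $\min_iD_i(-\epsilon)=0$ and $n^{\beta-1}\le M_n^{4/3}$. So $Y_nS_n^\ell\le Ce^{M_n^2/(8L)}$. By (2), this case contributes at most $Cne^{-n^{2\omega}/(8L)}$, which is summable.

Otherwise $n<n_1$ or $\sum_i|s_i|>n^{1+\omega}$. Bound the minimum by the average, and treat $M_n\le n^2$ and $M_n>n^2$ separately. This gives
$$Y_nS_n^\ell\le\exp\Big(\sum_{i\le n}\big(D_i(-\epsilon)+\tfrac{c_1}2|s_i|\big)+Cn\log^2(n+2)\Big).$$
By (11), the expectation is finite for each $n$. On the event $\sum_i|s_i|>n^{1+\omega}$ it is at most $\exp\big(Cn\log^2(n+2)-c_1n^{1+\omega}/2\big)$, which is summable. This proves the claim.

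Finally, put $Y=\sup_n\max(1,Y_n)$. Since $Y_n\le\exp(CS_n^C)$,
$$Y\log^\ell(eY)\le1+C\sum_nY_nS_n^{C}.$$
Each $Y_n$ depends only on $X_1,\dots,X_n$, so the claim and (3) finish the proof. ∎

### C.4 Proofs of Lemmas 3–5

**Proof of Lemma 3.** Mark a round if arm $a$ is pulled in it or ends it at or above $b$. If a marked round pulls another arm, that arm's index exceeds its mean by a fixed amount. By (9), at most $n+(\Xi\log(t+2))^C$ of the first $t$ rounds are marked.

After any round $t_0$, let $n'=T_a(t_0)$ and divide the following rounds into successive attempts. An attempt begun in state $x$ lasts $\lceil(S_{n'}+|x|)^C\rceil$ rounds. Until the arm is pulled, its chain is the frozen chain. So each attempt, up to the first that contains a marked round, contains one with conditional probability at least $q_{n'}$.

Let $Q_{t_0}$ be the number of attempts needed. Then
$$\mathbb P\big(q_{n'}Q_{t_0}>\lambda\log(t_0+2)\,\big|\,\mathcal X\big)\le e\,(t_0+2)^{-\lambda}.$$
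By a union bound, $\sup_{t_0}q_{T_a(t_0)}Q_{t_0}/\log(t_0+2)$ is tame.

By Lemma 1, each attempt begun by round $t$ lasts at most $(\Xi n\log(t+2))^C$ rounds. This bounds the length of every unmarked stretch in $[1,t]$. Multiplying by the number of stretches proves the lemma. ∎

**Proof of Lemma 4.** Choose $b<0$ so close to zero that Lemma 3 applies to arm 1, and use the hitting bounds of Lemma 2. If $|\theta_{1,t}|>\epsilon$, Lemma 1 gives $T_1(t)\le(\Xi\log(t+2))^C$. Lemma 3 then gives $t\le(\Xi\log(t+2))^CY$.

Solving for $t$ and enlarging $\Xi$ yields $\tau\le\Xi\,Y\log^C(eY)$. Hence $\mathbb E\tau\le C\,\mathbb E[\Gamma^CY\log^C(eY)]<\infty$. ∎

**Proof of Lemma 5.** Here $b>z>0$. Lemmas 3 and 8, together with $M_n^2\le\Gamma^2\log(n+2)$, give
$$\log(t+2)\le\Xi\,n\log^2(n+2),\qquad n=T_a(t).\tag{12}$$
The Gaussian variables of round $t$ are at most $\Xi\sqrt{\log(t+2)}$ in absolute value. By (5) and (12), during a round at count $n$ the chain exceeds the larger of $b$ and its starting state by at most
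$$\Xi\,n^{-(\beta-1)/2}\log(n+2)\le\Xi\,n^{-\delta}.\tag{13}$$
It is therefore enough to treat the ends of rounds.

Let $t_1<t_2<\cdots$ be the rounds $t\ge0$ with $\theta_t\ge b$ and either $t=0$ or $\theta_{t-1}<b$. Suppose that $\theta_t\ge b$, and let $t_i$ be the last of these rounds with $t_i\le t$.

Any round that arm $a$ ends at or above $b$ is an overestimate, whichever arm is pulled. By (9) and (12), both $i$ and $t-t_i$ are at most $(\Xi n)^C$.

Apply (8) with $\sigma=Nt_i$. By (13), the first term on its right side is at most $\Xi$. Moreover
$$\log\Sigma_{Nt_i}\le2\log i+\log\sum_ll^{-2}\Sigma_{Nt_l},$$
and the last term is tame. Thus $n^\delta(\theta_t-b)\le\Xi\log(n+2)$. ∎

## Appendix D. Regret Proofs

Put $w_n=c/\eta_n\sim n^{\beta-1}$.

**Lemma 9.** *Let $f$ have a bounded Lipschitz derivative, let $I$ be a compact interval, and let $\gamma>0$. There is an $\mathcal X$-measurable $\nu$ with all moments such that, for $n\ge\nu$ and $\theta\in I$,*
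$$\Big|\log\mathsf Ee^{w_n(f(\theta')-f(\theta))}-kH(\theta,f'(\theta))\Big|\le\gamma .$$

*Proof.* Let $v=f'(\theta)$ and
$$\zeta=w_n(\theta'-\theta)=-cG(\theta)+c\sqrt{2/(n^2h_n)}\;\xi.$$
Taylor's theorem gives
$$\big|\mathsf Ee^{w_n(f(\theta')-f(\theta))}-\mathsf Ee^{v\zeta}\big|\le\frac C{w_n}\mathsf E\big[\zeta^2e^{C|\zeta|}\big]\le\frac C{w_n}\Big(\frac1n\sum_ie^{C|s_i|}\Big)^k .$$
Also
$$\mathsf Ee^{v\zeta}=\Big(\frac1n\sum_ie^{-\rho v\,g(\theta,X_i)}\Big)^k\exp\Big(\frac{c^2v^2}{n^2h_n}-\frac{cv\,g_0(\theta)}n\Big),$$
and $c^2/(n^2h_n)\to\iota k\rho$.

As functions of $\theta\in I$, the summands are Lipschitz with constants $Ce^{C|s_i|}$, which have all moments by (2). A finite net therefore reduces the claim to finitely many averages of i.i.d. variables with all moments. By Rosenthal's inequality and a union bound, the last $n$ at which such an average deviates from its mean by a fixed amount has all moments. ∎

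We now prove Theorem 3. Fix an arm $a>1$ and a tolerance $\epsilon\in(0,1)$.

### D.1 Lower Bound

Choose a smooth nondecreasing $f$ with compactly supported derivative such that
$$f(0)=0,\qquad f'>u\ \text{ on }I=[-1,z+2\epsilon],\qquad f^*:=\sup f\le\int_0^{z+3\epsilon}u+\epsilon .$$
By (6), $kH(\theta,f'(\theta))\ge2\gamma$ on $I$ for some $\gamma>0$.

For almost every $\mathcal X$ and all large $n$, the frozen chain does the following.

1. By Lemma 6, it comes within $o(1)$ of zero with probability at least $1/2$.
2. By Lemma 9 and Lemma 7, with $F=w_nf$, $b_0=-1$ and $J=n^2$, it then reaches $z+2\epsilon$ with probability at least $e^{-(f^*+o(1))w_n}$.
3. With probability at least $2^{-N}$, the remaining Gaussian variables of that round are nonnegative. By (4) and monotonicity, the round then ends above $z+2\epsilon-o(1)$.

For the finitely many other $n$, use Lemma 8. We obtain hitting bounds for level $z+\epsilon$ with $\log(1/q_n)\le(f^*+o(1))n^{\beta-1}$.

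Lemma 3 now shows that $T_a(T)\to\infty$ and $\liminf T_a(T)^{\beta-1}/\log T\ge1/f^*$. Letting $\epsilon\to0$,
$$\liminf_{T\to\infty}\frac{T_a(T)}{(\log T)^{1/(\beta-1)}}\ge V^{-1/(\beta-1)}\quad\text{almost surely}.\tag{14}$$

### D.2 Upper Bound

Choose $z_0\in(0,z)$ and a smooth nondecreasing $f$ with compactly supported derivative such that
$$f(z_0)=0,\qquad0<f'<u\ \text{ on }I=[z_0,z+1],\qquad f(z)>V/(1+\epsilon).$$
By (6), $kH(\theta,f'(\theta))\le-2\gamma$ on $I$ for some $\gamma>0$. Next choose $z_0<z_-<z<z_+<z+1$ with
$$f(z_-)>V/(1+\epsilon),\qquad f(z_+)-f(z_-)\le\gamma\epsilon/12 .$$

Let $w=(1+2\epsilon)(\log T)/V$. Let $n^*$ be the least integer such that $w_n\ge w$ for all $n\ge n^*$. Then $n^*\sim w^{1/(\beta-1)}$.

Let $O_T$ be the number of pulls of arm $a$ in rounds $t\le T$ with $\theta_t\ge z_-$. By Lemma 4, with a small enough tolerance,
$$T_a(T)\le1+\tau+O_T,\qquad\mathbb E\tau<\infty.$$

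Call an event *negligible* if its probability is $o((\log T)^{-\ell})$ for every $\ell$. By (9), $O_T\le(\Xi\log(T+2))^C$. By Cauchy–Schwarz, negligible events therefore contribute $o(1)$ to $\mathbb EO_T$.

By Lemma 9, $\nu\le n^*$ outside a negligible event. By Lemma 5 with $b\in(z,z_+)$, outside another negligible event we have $\vartheta_j\le z_+$ whenever $n_j\ge n^*$.

When $\nu\le n^*$, Lemma 9 and Jensen's inequality give
$$\mathsf Ee^{w(f(\theta')-f(\theta))}\le e^{-\gamma w/w_n}\qquad(n\ge n^*,\ \theta\in I).\tag{15}$$
The weight $w$ in (15) does not change when the count does.

Let $\sigma$ be the first step with $n_\sigma=n^*$. If there is none within the horizon, then $O_T\le n^*$. Otherwise let $\sigma'$ be the first step at or after $\sigma$ with $\vartheta_{\sigma'}\le z_0$.

*Before $\sigma'$.* By (15), the process
$$\exp\Big(wf(\vartheta_{\sigma+j})+\gamma\sum_{i<j}\frac w{w_{n_{\sigma+i}}}\Big)$$
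is a supermartingale until the chain leaves $(z_0,z_+]$. On the event $\vartheta_\sigma\le z_+$, it starts at a value of at most $e^{wf(z_+)}$.

Put $j_0=\lceil\epsilon n^*\rceil$. For $i<j_0$ we have $n_{\sigma+i}\le2n^*$, and so $w_{n_{\sigma+i}}\le3w$ for large $T$. Since $n^*\ge w/2$, the sum is at least $\epsilon w/6$ whenever $j\ge j_0$.

By Ville's maximal inequality, the probability that $\vartheta_{\sigma+j}\ge z_-$ for some $j\ge j_0$ before the chain leaves $(z_0,z_+]$ is at most
$$\exp\big(w(f(z_+)-f(z_-))-\gamma\epsilon w/6\big)\le e^{-\gamma\epsilon w/12}.$$
This is negligible.

*After $\sigma'$.* For $\theta\le z_0$, monotonicity of the update and (15) at $z_0$ give $\mathsf Ee^{wf(\theta')}\le1$. Hence $\mathsf Ee^{wf(\theta')}\le e^{wf(\theta)}+1$ for all $\theta<z_-$. By optional stopping, the probability of reaching $z_-$ within $NT$ further steps is at most
$$(1+NT)\,e^{-wf(z_-)}\le(1+NT)\,T^{-(1+2\epsilon)/(1+\epsilon)}.$$
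This is also negligible.

Thus $O_T\le n^*+j_0$ outside a negligible event, and $\mathbb ET_a(T)\le(1+\epsilon+o(1))n^*$. Letting $\epsilon\to0$,
$$\limsup_{T\to\infty}\frac{\mathbb ET_a(T)}{(\log T)^{1/(\beta-1)}}\le V^{-1/(\beta-1)}.\tag{16}$$

By (14) and bounded convergence, the negative part of $T_a(T)/(\log T)^{1/(\beta-1)}-V^{-1/(\beta-1)}$ tends to zero in mean. Together with (16), this gives convergence in $L^1$.

### D.3 Comparison with the Lai–Robbins Constant

Let $\beta=2$ and $0<\theta\le z$, and write $\bar g(\theta)=\mathbb Eg(\theta,X_1)$. The variable $g(\theta,X_1)+s_1$ lies in $[m\theta,L\theta]$. By (2), Hoeffding's lemma and Hölder's inequality, $g(\theta,X_1)-\bar g(\theta)$ is sub-Gaussian with parameter $\sigma_a$.

Combining this with the strict form of Jensen's inequality, we get for $u=u(\theta)$
$$-\rho u\,\bar g(\theta)+\rho u^2<H(\theta,u)=0\le-\rho u\,\bar g(\theta)+\rho u^2\big(1+\rho\sigma_a^2/2\big).$$
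Hence $\bar g(\theta)/(1+\rho\sigma_a^2/2)\le u(\theta)<\bar g(\theta)$. Since $\int_0^z\bar g=\mathcal K_a$, integrating gives (1) and completes the proof of Theorem 3. ∎
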